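# The Price of Forced Participation in Switching-Based Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In switching-based federated fine-tuning, each device trains at most $s$ of $N$ modules per round and must train every module in a fraction $v$ of the rounds. The base station averages whichever gradients arrive, which favors devices with good links. We determine how much of the resulting error any switching policy can remove. We assume smooth, strongly convex losses with bounded gradient dissimilarity, exact local gradients, independent links with fixed success probabilities in $[\theta,1]$, and $v\le1/2$. The minimax values below are taken in the limit of many devices of small weight. First, the normalized minimax error floor at step size $\eta$ has three phases. It is zero for $v\le\theta s/N$, it is $\Theta(\eta^2)$ for $\theta s/N<v\le\theta$, and for $v>\theta$ it tends to $(\sqrt{v(1-\theta)}-\sqrt{\theta(1-v)})^4$ as $\eta\to0$. Second, at every step size up to the inverse smoothness constant, the minimax mean-square error tends to an explicit series as $\theta\to0$. A rotating-token policy attains both limits. Finally, stationary independent switching has minimax floor exactly $((Nv-\theta s)_+/(Nv+\theta s))^2$ at all such step sizes.**

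## I. Introduction

Federated fine-tuning adapts a foundation model at the network edge by training small low-rank adaptation (LoRA) modules on user equipments (UEs). Wang et al. [1] let a base station keep several modules and let the UEs switch among them. Each UE has a subscription limit in every round and a minimum long-term participation rate on every module. Their analysis bounds the risk of the module ensemble from above, and they optimize the switching decisions against that bound.

Averaging the received updates is known to be biased when links or data volumes differ [2], [3]. In [4], selection probabilities are tuned to reduce an upper bound on this bias. In [5] and [6], participation bias is removed by changing the aggregation or the update rule. In [7], temporal correlation in participation is shown to reduce it. In [8], an order-sharp lower bound is proved for a misspecified weighting of the clients. Minimum participation rates serve as a fairness constraint in [9], and several models are trained by random or round-robin assignment in [10].

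To our knowledge, no earlier result bounds from below the error of every policy that obeys a participation constraint. It is therefore unknown how far the scheme of [1] can be improved by better switching. Counting uploads does not answer this, because a UE's share of a normalized average depends on who else transmits. UEs with good links can meet their quotas together in crowded rounds, while small groups of weaker UEs steer the module in all other rounds. We show that this mechanism is asymptotically optimal. Under the model and assumptions of Sections II and III, the contributions are the following.

- *First*, for every link profile we prove a lower bound that holds even for adaptive policies that know the losses. A policy without feedback matches it, including the constant, as the step size and the individual UE weights vanish. We also locate the two phase transitions of the worst-case floor.
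- *Second*, for every admissible step size, including that of [1], we find the exact large-population minimax mean-square error as $\theta\to0$. We find the minimax error and excess risk up to constant factors whenever $\theta/v$ is bounded below one.
- *Finally*, we compute the exact large-population floor of stationary independent switching. Unless it is zero, a smaller step size does not reduce it.

The lower bounds concern the switching subproblem of [1], in which the aggregation rule and the link qualities are fixed. They do not apply if the server reweights gradients or the powers are changed to alter the links.

## II. System Model of Switching-Based Fine-Tuning

A *network* consists of $K$ UEs with weights $\rho_k>0$, $\sum_k\rho_k=1$, and success probabilities $\lambda_k\in(0,1]$. UE $k$ has risk $F_k:\mathbb R^d\to\mathbb R$, into which the frozen foundation model is absorbed. Training and test risks are identified. For a probability vector $\pi$, write $F_\pi=\sum_k\pi_kF_k$ and $\pi(A)=\sum_{k\in A}\pi_k$. The global risk $F=F_\rho$ has minimizer $w^*$ and minimum $F^*$.

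The $N$ modules are parameter vectors that start at $w_n^0=0$ and follow the rule of [1]:

$$
w_n^{t+1}=w_n^t-\eta g_n^t,\qquad
g_n^t=\frac{\sum_k\rho_k\beta_{n,k}^t\gamma_{n,k}^t\nabla F_k(w_n^t)}{\sum_k\rho_k\beta_{n,k}^t\gamma_{n,k}^t}. \tag{1}
$$

We set $g_n^t=0$ if nothing arrives. Here $\beta_{n,k}^t\in\{0,1\}$ indicates a subscription and $\gamma_{n,k}^t\in\{0,1\}$ a usable link. Given the past and $\beta^t$, the variables $\gamma_{n,1}^t,\dots,\gamma_{n,K}^t$ are independent with means $\lambda_1,\dots,\lambda_K$, for each $n$.

A *policy* chooses $\beta^t$. It may randomize and may use the network, the losses and the whole past. It is *feasible* if

$$
\sum_n\beta_{n,k}^t\le s\quad\forall k,t,\qquad
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\beta_{n,k}^t\ge v\quad\forall n,k. \tag{2}
$$

Throughout, $s\le N$ is a positive integer and $0<v\le\min\{s/N,1/2\}$. Feasibility already requires $v\le s/N$. The rate $v$ is common to all modules, as in the experiments of [1].

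The ensemble risk gap studied in [1] becomes

$$
\Phi_t=\Big(F^*-\sum_k\rho_k\min F_k\Big)+\frac1N\sum_n\mathbb E\big[F(w_n^{t+1})-F^*\big]. \tag{3}
$$

Only the second term depends on the policy.

## III. Error Floor Analysis

**Assumption 1.** *Each $F_k$ is $\xi$-strongly convex with an $\epsilon$-Lipschitz gradient, and $0<\eta\le1/\epsilon$.*

**Assumption 2.** *There is $G>0$ such that $\|\nabla F_k(w)-\nabla F(w)\|\le G$ for all $k$ and $w$.*

Assumption 1 is the curvature condition of [1], where $\eta=1/\epsilon$. Assumption 2 gives $\|\nabla F_k\|^2\le\zeta_1+\zeta_2\|\nabla F\|^2$ with $\zeta_1=2G^2$ and $\zeta_2=2$. Our hard instances therefore satisfy the growth condition of [1] as well. Put

$$
a=\eta\xi,\qquad \kappa=\epsilon/\xi,\qquad \omega=\eta\sqrt{\epsilon\xi}.
$$

At $\eta=1/\epsilon$ we have $a=1/\kappa$ and $\omega=1/\sqrt\kappa$.

For a random array $X=(X_n^t)$, define

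$$
\langle X\rangle_T=\frac1{NT}\sum_n\sum_{t<T}\mathbb EX_n^t,\qquad
\|X\|_{\rm av}=\limsup_{T\to\infty}\big\langle\|X\|^2\big\rangle_T^{1/2}.
$$

The normalized mean-square error and excess risk of a policy are

$$
\mathcal E=\frac{\xi^2}{G^2}\|w-w^*\|_{\rm av}^2,\qquad
\mathcal R=\frac{2\xi}{G^2}\limsup_{T\to\infty}\langle F(w)-F^*\rangle_T. \tag{4}
$$

They satisfy $\mathcal E\le\mathcal R\le\kappa\mathcal E$. The policy contributes $G^2\mathcal R/(2\xi)$ to the long-run average of (3).

Let $\bar\lambda=\sum_k\rho_k\lambda_k$ and $\psi_k=\rho_k\lambda_k/\bar\lambda$, and define

$$
b=\max_{A\subsetneq\{1,\dots,K\}}\frac{v\psi(A)-\rho(A)}{1-\rho(A)},\qquad
\delta=\Big(\frac{N\rho_{\max}}{s\lambda_{\min}}\Big)^{1/3}. \tag{5}
$$

The empty set is allowed, so $0\le b\le v$.

**Theorem 1.** *Fix any network, and let Assumptions 1 and 2 hold.*

*(a) There are one-dimensional quadratic losses for which every feasible policy has*
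$$\mathcal R=\mathcal E\ge(b-\rho_{\max}/\bar\lambda)_+^2.$$

*(b) If $\delta\le1/2$, there is a feasible policy, using neither the losses nor any feedback, for which all admissible losses give*
$$
\sqrt{\mathcal E}\le b+4\omega+11\delta,\qquad
\sqrt{\mathcal R}\le\sqrt{b^2+8\omega}+11\sqrt\kappa\,\delta.
$$

*Proof:* See Appendix B. ∎

As $\eta$ and $\delta$ vanish, the best worst-case excess risk is thus exactly $G^2b^2/(2\xi)$. It is positive if and only if $v>\bar\lambda/\lambda_{\max}$, and it depends on neither $N$ nor $s$. Theorem 1 of [1] gives no comparable guarantee. Strong convexity makes $\nabla F$ unbounded, which forces $\zeta_2\ge1$, and then every factor $1-A_n^t$ in that bound exceeds one.

For $\theta\in(0,1]$, define the large-population minimax floor

$$
\mathcal E^*=\lim_{r\downarrow0}\ \sup_{\substack{\text{networks with}\\ \lambda_{\min}\ge\theta,\ \rho_{\max}\le r}}\ \sup_{\text{losses}}\ \inf_{\text{feasible policies}}\mathcal E. \tag{6}
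$$

The losses range over all dimensions, subject to Assumptions 1 and 2. The limit exists by monotonicity. Define $\mathcal R^*$ in the same way, and put

$$
b_\theta=\Big(\sqrt{v(1-\theta)}-\sqrt{\theta(1-v)}\Big)_+^2.
$$

**Theorem 2.** *The large-population minimax floors have three phases.*

*(i) If $v\le\theta s/N$, then $\mathcal E^*=\mathcal R^*=0$.*

*(ii) If $\theta s/N<v\le\theta$, then*
$$\frac{(Nv-\theta s)^2}{16Ns}\,\xi^2\eta^2\le\mathcal E^*\le16\epsilon\xi\eta^2.$$
*Hence both floors are $\Theta(\eta^2)$ when the other parameters are fixed.*

*(iii) If $v>\theta$, then $b_\theta^2\le\mathcal E^*\le\mathcal R^*\le b_\theta^2+8\omega$.*

*Proof:* See Appendix C. ∎

At $\eta=1/\epsilon$, part (iii) is sharp as $\kappa\to\infty$. The next theorem covers every condition number. Let $J$ be the piecewise linear function with $J(j)=(1-a)^j$ for $j=0,1,2,\dots$, where $0^0=1$. Define $H(0)=0$ and

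$$
H(u)=\frac{au}{2-a}\Big(1+2\sum_{j\ge1}J(j/u)\Big),\qquad0<u\le1. \tag{7}
$$

**Theorem 3.** *For every $\theta$ and every $\eta\le1/\epsilon$, the large-population minimax floors satisfy $\mathcal E^*\le H(v)$ and $\mathcal R^*\le2v(v+a)$. If $\theta<v$ and $c=(\theta/v)^{1/3}$, then*

$$
\mathcal R^*\ge\mathcal E^*\ge(1-c)^4H\big((1-c)v\big)\ge\frac{(1-c)^6}{3}\,v(v+a). \tag{8}
$$

*In particular, $\lim_{\theta\to0}\mathcal E^*=H(v)$.*

*Proof:* See Appendix D. ∎

For $\theta\le v/2$ and $\eta=1/\epsilon$, the unnormalized minimax excess risk is therefore $\Theta\big(G^2(v^2/\xi+v/\epsilon)\big)$, with absolute constants. The first term is the bias that the quota forces. The second comes from the displacement of a module each time the quota is served.

## IV. Model Switching by Token Rotation

### A. Meeting the Quotas in Crowded Rounds

Module $n$ *holds a token* in round $t$ if $\sigma_n^t=1$, where

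$$
\sigma_n^t=\lceil(t+1)v-n/N\rceil-\lceil tv-n/N\rceil\in\{0,1\}. \tag{9}
$$

This is a balanced (mechanical) sequence of density $v$, with ones at the times $\lfloor(i+n/N)/v\rfloor$ for integers $i$. Telescoping gives

$$
\Big|\sum_{t_1\le t<t_2}(\sigma_n^t-v)\Big|<1\quad\text{for all }t_1\le t_2. \tag{10}
$$

> **Algorithm 1: Token rotation**
>
> **Input:** A network with $\delta\le1/2$, and a probability vector $q$ with $q_k\le2\rho_k$.
>
> **Initialization:** Set $\tau_k=\delta\lambda_{\min}q_k/(2\rho_k\lambda_k)$, so that $\tau_k\le\delta$.
>
> **In each round,** every UE $k$ draws fresh private randomness.
> - With probability $1-\tau_k$, it subscribes to the modules that hold a token.
> - Otherwise, it subscribes to a uniformly random set of $s$ modules.

The sum $\sum_n\sigma_n^t$ counts the multiples of $1/N$ in $[tv,(t+1)v)$, so it is at most $\lceil Nv\rceil\le s$. The participation rate of UE $k$ on each module is $(1-\tau_k)v+\tau_ks/N\ge v$. Hence Algorithm 1 is feasible, even at the full load $Nv=s$.

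A module with a token receives approximately the gradient of $F_\psi$. A module without one hears from a small fraction of the UEs. Normalization nevertheless gives that group a full step, approximately along the gradient of $F_q$.

### B. Choosing the Correction by Water-Filling

The following choice of $q$ clips a likelihood ratio, as in Huber's least favorable distributions [11].

**Lemma 1.** *Let $\pi_k=\max\{v\psi_k,(1-b)\rho_k\}$ and $q=(\pi-v\psi)/(1-v)$. Then $\pi$ and $q$ are probability vectors, $q_k\le2\rho_k$, and $\|\nabla F_\pi-\nabla F\|\le bG$ everywhere.*

*Proof:* We have $\sum_k\pi_k=\max_A[v\psi(A)+(1-b)(1-\rho(A))]$. For the full set, the bracket is $v<1$. For the other sets it is at most $1$ by (5), with equality at a maximizer. So $\pi$ and $q$ sum to one, and $0\le q_k\le\rho_k/(1-v)\le2\rho_k$. Finally,

$$\nabla F_\pi-\nabla F=\sum_k\big(\pi_k-(1-b)\rho_k\big)(\nabla F_k-\nabla F),$$

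and the coefficients are nonnegative with sum $b$. ∎

### C. The Cost of Independent Switching

In [1], each UE solves its own relaxed problem and rounds the solution at random. Call a policy *stationary independent* if each UE draws its subscription set afresh in every round, independently of the other UEs, from its own fixed distribution. This class describes independent rounding of a fixed fractional solution. It need not contain the time-varying iterates of the algorithm in [1].

**Theorem 4.** *If the infimum in (6) is restricted to stationary independent policies, then for every $\eta\le1/\epsilon$ both large-population minimax floors equal*

$$
\Big(\frac{(Nv-\theta s)_+}{Nv+\theta s}\Big)^2. \tag{11}
$$

*Proof:* See Appendix E. ∎

Stationary independent switching thus needs $\theta\ge Nv/s$ to remove the floor. Token rotation with a vanishing step size needs only $\theta\ge v$.

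## V. Numerical Results

The table evaluates the formulas at the values $N=4$, $s=1$ and $v=0.1$ used in [1]. The entries are worst-case large-population limits, not simulations. For the 100 UEs of [1], the finite-size term $\delta$ is not small.

| $\theta$ | Stationary independent, any $\eta$ | Best policy, $\eta\to0$ |
|---|---|---|
| $0.4$ | $0$ | $0$ |
| $0.2$ | $0.111$ | $0$ |
| $0.1$ | $0.360$ | $0$ |
| $0.05$ | $0.605$ | $8.5\times10^{-5}$ |
| $0.01$ | $0.905$ | $2.3\times10^{-3}$ |
| $\to0$ | $1$ | $10^{-2}$ |

When $1/v$ is an integer, (7) sums to

$$H(v)=\frac{av}{2-a}\cdot\frac{1+(1-a)^{1/v}}{1-(1-a)^{1/v}}.$$

At $\eta=1/\epsilon$ this gives $0.1$, $0.0334$ and $0.0109$ for $\kappa=1$, $2$ and $10$. With $\theta=0.1$ and $\kappa=10$, token rotation therefore lowers the worst-case mean-square error from $0.36$ to at most $0.0109$.

## VI. Conclusion

With normalized aggregation and fixed unequal links, a participation quota creates a worst-case error floor that no switching policy can remove once $v>\theta$. For large populations, we determined this floor exactly as $\eta\to0$. We also determined its mean-square version exactly as $\theta\to0$ at every admissible step size. The exact value when both $\eta$ and $\theta$ are fixed remains open outside the zero phase, as do small populations and unequal participation rates.

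## Appendix A: Auxiliary Results

We use standard inequalities for smooth, strongly convex functions [12]. In particular, every map $w\mapsto w-\eta\nabla F_\pi(w)$ is a $(1-a)$-contraction. Since $\|\nabla F_\pi(w^*)\|\le G$, all trajectories below stay within $\max\{\|w^*\|,G/\xi\}$ of $w^*$.

For a bounded real array $e$, define the filtered array $\varphi[e]$ by

$$\varphi[e]_n^0=0,\qquad\varphi[e]_n^{t+1}=(1-a)\varphi[e]_n^t+ae_n^t.$$

The seminorm $\|\cdot\|_{\rm av}$ is invariant under time shifts, so the triangle inequality gives

$$
\|\varphi[e]\|_{\rm av}\le\|e\|_{\rm av}. \tag{12}
$$

We omit the index $n$ where it plays no role.

**The two-group losses.** Given a set $A$ with $p=\rho(A)\in(0,1/2]$, let

$$F_k(w)=\frac\xi2\big(w-L\mathbf 1\{k\in A\}\big)^2,\qquad L=\frac{G}{\xi(1-p)}.$$

Then $w^*=Lp$ and $|F_k'-F'|\le\xi L(1-p)=G$. Let $X^t$ and $Y^t$ be the sums of $\rho_k\beta_{n,k}^t\gamma_{n,k}^t$ over $A$ and over its complement. Put $I=\mathbf 1\{X+Y>0\}$ and $U=X/(X+Y)$, with $U=0$ if $I=0$. Then $x=w/L$ stays in $[0,1]$, and

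$$
x^{t+1}=(1-aI^t)x^t+aU^t,\qquad
\mathcal R=\mathcal E=\frac{\|x-p\|_{\rm av}^2}{(1-p)^2}. \tag{13}
$$

**Lemma 2.** *For the two-group losses, every policy has $\sqrt{\mathcal E}\ge(\limsup_T\langle U\rangle_T-p)/(1-p)$.*

*Proof:* By (13), $x^{t+1}-x^t\ge a(U^t-x^t)$. Summing gives $\langle x\rangle_T\ge\langle U\rangle_T-1/(aT)$. Now apply Jensen's inequality. ∎

**Lemma 3.** *Suppose the UEs subscribe independently of each other and of the past, with deterministic probabilities $p_{n,k}^t$. Suppose also that*

$$M_n^t:=\sum_k\rho_k\lambda_kp_{n,k}^t\ge M\ge2\rho_{\max}.$$

*Let $\mu_n^t$ be deterministic probability vectors within $\ell_1$-distance $\chi$ of $\nu_n^t=(\rho_k\lambda_kp_{n,k}^t/M_n^t)_k$. Let $z_n^0=0$ and $z_n^{t+1}=z_n^t-\eta\nabla F_{\mu_n^t}(z_n^t)$. Then*

$$\|w-z\|_{\rm av}\le\frac G\xi\Big(6\sqrt{\rho_{\max}/M}+\chi\Big).$$

*Proof:* Fix $n$ and $t$, condition on the past, and evaluate all gradients at $w_n^t$. Write $m=M_n^t$ and

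$$Z=\sum_k\rho_k\beta_k\gamma_k,\qquad V=\sum_k\rho_k\beta_k\gamma_k(\nabla F_k-\nabla F_\nu).$$

Then $\mathbb EZ=m$, $\operatorname{Var}Z\le\rho_{\max}m$ and $\mathbb EV=0$. By independence,

$$\mathbb E\|V\|^2\le\rho_{\max}m\sum_k\nu_k\|\nabla F_k-\nabla F_\nu\|^2\le\rho_{\max}mG^2.$$

Chebyshev's inequality gives $\Pr(Z<m/2)\le4\rho_{\max}/m$ and $\Pr(Z=0)\le1/2$.

If $Z\ge m/2$, then $\|g-\nabla F_\nu\|\le2\|V\|/m$. In every case, including $Z=0$, we have $\|g-\nabla F_\nu\|^2\le4G^2+2\|\nabla F\|^2$. Hence

$$
\mathbb E\|g-\nabla F_\nu\|^2\le\frac{\rho_{\max}}M\big(20G^2+8\|\nabla F\|^2\big). \tag{14}
$$

If $Z>0$, then $\|g-\nabla F\|\le G$. Smoothness therefore gives

$$F(w^{t+1})\le F(w^t)-\frac\eta2\mathbf 1\{Z>0\}\big(\|\nabla F(w^t)\|^2-G^2\big).$$

Summing and using $\Pr(Z>0)\ge1/2$ yields $\|\nabla F(w)\|_{\rm av}^2\le2G^2$. By (14), $\|g-\nabla F_\nu(w)\|_{\rm av}\le6G\sqrt{\rho_{\max}/M}$. Also $\|\nabla F_\nu-\nabla F_\mu\|\le\chi G$. Finally, contraction gives

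$$\|w^{t+1}-z^{t+1}\|\le(1-a)\|w^t-z^t\|+\eta\|g^t-\nabla F_{\mu^t}(w^t)\|,$$

and (12) completes the proof. ∎

**Application to Algorithm 1.** Take $M=\delta\lambda_{\min}s/(2N)$, so that $\rho_{\max}/M=2\delta^2\le1/2$.

- Without a token, $p_{n,k}^t=\tau_ks/N$. Hence $M_n^t=M$ and $\nu_n^t=q$.
- With a token, $p_{n,k}^t\in[1-\delta,1]$. Hence $M_n^t\ge M$ and $\nu_n^t\ge(1-\delta)\psi$, so $\|\nu_n^t-\psi\|_1\le2\delta$.

Let $z$ use $\mu_n^t=\psi$ in token rounds and $\mu_n^t=q$ otherwise. Since $6\sqrt2+2<11$, Lemma 3 gives

$$
\|w-z\|_{\rm av}\le11\delta G/\xi. \tag{15}
$$

**Two risk inequalities.** The function $\sqrt{F-F^*}$ is $\sqrt{\epsilon/2}$-Lipschitz. Writing $\mathcal R(z)$ for the risk (4) of $z$, we obtain

$$
\sqrt{\mathcal R}\le\sqrt{\mathcal R(z)}+\sqrt\kappa\,\frac\xi G\|w-z\|_{\rm av}. \tag{16}
$$

For $f_t=F_{\mu^t}$ and any point $u$, convexity and smoothness give

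$$f_t(z^{t+1})-f_t(u)\le\frac{\|z^t-u\|^2-\|z^{t+1}-u\|^2}{2\eta}.$$

The difference $F-f_t$ is $G$-Lipschitz and vanishes when $\mu^t=\rho$. Telescoping shows that

$$
\limsup_T\langle F(z)-F(u)\rangle_T\le G\limsup_T\big\langle\mathbf 1\{\mu^t\ne\rho\}\,\|z^{t+1}-u\|\big\rangle_T. \tag{17}
$$

## Appendix B: Proof of Theorem 1

**(a)** Assume $b>0$, and let $A$ attain the maximum in (5). Then $0<p=\rho(A)<v\le1/2$, so the two-group losses are defined.

Condition on the past, on $\beta^t$ and on $\gamma_{n,k}^t=1$. The mean of $X+Y$ is then at most $\bar\lambda+\rho_{\max}$. Jensen's inequality gives

$$\mathbb EU_n^t\ge\sum_{k\in A}\frac{\rho_k\lambda_k\,\mathbb E\beta_{n,k}^t}{\bar\lambda+\rho_{\max}}.$$

By (2), $\liminf_T\langle U\rangle_T\ge v\psi(A)-v\rho_{\max}/\bar\lambda$. Lemma 2 and $v\le1-p$ prove the claim.

**(b)** Run Algorithm 1 with $q$ from Lemma 1, and let $\tilde w$ minimize $F_\pi$. Then $\|\nabla F(\tilde w)\|\le bG$, so

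$$
\|\tilde w-w^*\|\le\frac{bG}\xi,\qquad F(\tilde w)-F^*\le\frac{b^2G^2}{2\xi}. \tag{18}
$$

We compare $z$ with a moving reference point, a device taken from [13]. Let $\Delta=\nabla F_\psi(\tilde w)-\nabla F_q(\tilde w)$, so that $\|\Delta\|\le2G$. Since $\pi=v\psi+(1-v)q$, we have $\nabla f_t(\tilde w)=(\sigma^t-v)\Delta$. Put

$$y^t=\tilde w-\eta\Delta\sum_{j<t}(\sigma^j-v).$$

Then $y^{t+1}=y^t-\eta\nabla f_t(\tilde w)$, and $\|y^t-\tilde w\|\le2\eta G$ by (10).

Let $D(u,u')=f_t(u)-f_t(u')-\nabla f_t(u')^\top(u-u')$ and $h^t=\nabla f_t(z^t)-\nabla f_t(\tilde w)$. Then

$$(h^t)^\top(z^t-y^t)=D(y^t,z^t)+D(z^t,\tilde w)-D(y^t,\tilde w),\qquad\|h^t\|^2\le2\epsilon D(z^t,\tilde w).$$

Expanding $z^{t+1}-y^{t+1}=z^t-y^t-\eta h^t$ and using $\eta\epsilon\le1$ gives

$$
\begin{aligned}
\|z^{t+1}-y^{t+1}\|^2&\le\|z^t-y^t\|^2-2\eta D(y^t,z^t)+2\eta D(y^t,\tilde w)\\
&\le(1-a)\|z^t-y^t\|^2+4\epsilon\eta^3G^2.
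\end{aligned}
$$

Consequently,

$$\limsup_t\|z^t-\tilde w\|\le2\eta G(\sqrt\kappa+1)\le4\omega G/\xi.$$

Together with (15) and (18), this proves the bound on $\mathcal E$. Next, (17) with $u=\tilde w$ and (18) give $\mathcal R(z)\le b^2+8\omega$. Inequalities (15) and (16) then prove the bound on $\mathcal R$. ∎

## Appendix C: Proof of Theorem 2

Part (i) follows from Theorem 4, which is proved independently in Appendix E.

Call a network *two-class with weight $p$* if a set $A$ of weight $p$ has $\lambda_k=1$ and all other UEs have $\lambda_k=\theta$. Such networks exist with arbitrarily small $\rho_{\max}$.

We first show that the largest value of $b$ is $b_\theta$. If $\lambda_{\min}\ge\theta$ and $\rho(A)=p<1$, then $\psi(A)\le p/(p+\theta(1-p))$, with equality for a two-class network. Substituting $y=\theta+p/(1-p)\in[\theta,\infty)$ gives

$$\frac{v\psi(A)-p}{1-p}\le\Big(1-\frac\theta y\Big)\big(v(1-\theta)-(1-v)y\big).$$

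If $v\le\theta$, the right side is nonpositive. If $v>\theta$, it is maximized at $y=\sqrt{v\theta(1-\theta)/(1-v)}>\theta$, with value

$$v(1-\theta)+\theta(1-v)-2\sqrt{v\theta(1-v)(1-\theta)}=b_\theta.$$

In (6), both $\delta$ and $\rho_{\max}/\bar\lambda$ vanish uniformly as $r\downarrow0$. Theorem 1 therefore gives (iii) and the upper bound in (ii).

For the lower bound in (ii), take a two-class network with $p=1/2$ and the two-group losses. Put $e=2x-1$ and $u=2U-I$. By (13),

$$\mathcal E=\|e\|_{\rm av}^2,\qquad e^{t+1}=(1-aI^t)e^t+au^t,$$

so $a\|u\|_{\rm av}\le2\sqrt{\mathcal E}$. The constraints (2) give

$$\liminf_T\langle X-Y\rangle_T\ge\frac12\Big(v-\frac{\theta s}N\Big),\qquad\langle(X+Y)^2\rangle_T\le\langle X+Y\rangle_T\le\frac sN.$$

Since $X-Y=(X+Y)u$, the Cauchy–Schwarz inequality yields $\|u\|_{\rm av}\ge(Nv-\theta s)/(2\sqrt{Ns})$. The claim follows. ∎

## Appendix D: Proof of Theorem 3

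The next lemma is an instance of the optimality of evenly spaced sequences, due to Hubbard [14] and, in queueing, to Hajek [15]. We include the convexity argument.

**Lemma 4.** *If a random binary array $\tilde\sigma$ has $\liminf_T\langle\tilde\sigma\rangle_T\ge u$, then $\|\varphi[\tilde\sigma]\|_{\rm av}^2\ge H(u)$. The tokens (9) satisfy $\|\varphi[\sigma]\|_{\rm av}^2=H(v)$ and $\varphi[\sigma]\le v+a$. Moreover, $u(u+a)/3\le H(u)\le1$.*

*Proof:* The function $J$ is convex and nonincreasing. Hence $u\mapsto uJ(j/u)$ is convex, nondecreasing and at most $u(1-a)^j$. It follows that $H$ is continuous, convex and nondecreasing on $[0,1]$.

Take a binary word of length $T$ with $m\ge1$ ones, at times $t_1<\dots<t_m$. Extend it periodically by $t_{i+m}=t_i+T$, and put $\hat\varphi^t=a\sum_{t_i<t}(1-a)^{t-1-t_i}$. Expanding the square and summing the geometric series gives

$$
\sum_{t=0}^{T-1}(\hat\varphi^t)^2=\frac a{2-a}\Big(m+2\sum_{j\ge1}\sum_{i=1}^mJ(t_{i+j}-t_i)\Big). \tag{19}
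$$

Since $\sum_{i=1}^m(t_{i+j}-t_i)=jT$, Jensen's inequality bounds (19) below by $TH(m/T)$. The filter started at zero differs from $\hat\varphi^t$ by at most $(1-a)^t$, and both lie in $[0,1]$. Its sum of squares is therefore at least $TH(m/T)-2/a$, which also holds for $m=0$. Jensen's inequality over the modules and the randomness proves the first claim.

For the tokens, let $t_1<\dots<t_m$ be the token times before $T$. The same expansion, without periodic extension, bounds $\sum_{t<T}(\varphi[\sigma]^t)^2$ above by the right side of (19) restricted to $i+j\le m$. Each difference $t_{i+j}-t_i$ equals $\lfloor j/v\rfloor$ or $\lceil j/v\rceil$, and $J$ is affine between these values. Since $t_i=i/v+O(1)$, the mean of these differences over $i$ tends to $j/v$. Also $m/T\to v$. Dominated convergence gives $\|\varphi[\sigma]\|_{\rm av}^2\le H(v)$, and equality follows from the first claim.

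Abel summation and (10) give $\varphi[\sigma]\le v+a$. The preceding computation holds for any density $u\in(0,1]$, and the filter then lies in $[0,1]$ with mean tending to $u$. Hence $u^2\le H(u)\le1$. By (7), also $H(u)\ge au/2$, so $H(u)\ge u(u+a)/3$. ∎

**Upper bounds.** Run Algorithm 1 with $q=\rho$. Contraction gives

$$\|z^{t+1}-w^*\|\le(1-a)\|z^t-w^*\|+\eta G\sigma^t.$$

Hence $(\xi/G)\|z^t-w^*\|\le\varphi[\sigma]^t+o(1)$ as $t\to\infty$. Lemma 4 and (15) yield $\sqrt{\mathcal E}\le\sqrt{H(v)}+11\delta$. Inequality (17) with $u=w^*$ yields $\mathcal R(z)\le2v(v+a)$. Apply (16) and let $\delta\to0$.

**Lower bound.** Put $h=\sqrt{H((1-c)v)}$ and $p=c(1-c)h\le1/4$. Take a two-class network with weight $p$, the two-group losses, and any feasible policy. Below, $o(1)$ vanishes as $\rho_{\max}\to0$, uniformly over policies. Define

$$\tilde\sigma=\mathbf 1\{X\ge\theta(1-c)/c\},\qquad B=\mathbf 1\{Y>\theta\}.$$

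The variable $Y$ is at most $\sum_{k\notin A}\rho_k\gamma_k$, which has mean $\theta(1-p)$ and variance at most $\theta\rho_{\max}$. Thus $\mathbb EB\le\rho_{\max}/(\theta p^2)=o(1)$.

If $B=0$, then $U\ge X/(X+\theta)$. This is at least $1-c$ when $\tilde\sigma=1$, and at least $cX/\theta$ when $\tilde\sigma=0$. In the latter case $cX/\theta<1$, so in all cases

$$
U\ge(1-c)\tilde\sigma+\frac c\theta(1-\tilde\sigma)X-B. \tag{20}
$$

Feasibility gives $\liminf_T\langle X\rangle_T\ge pv$. We split according to where this quota is served.

*Case 1: $\limsup_T\langle(1-\tilde\sigma)X\rangle_T\ge cpv$.* By (20) and $\theta=c^3v$, we have $\limsup_T\langle U\rangle_T\ge p/c-o(1)$. Lemma 2 gives

$$\sqrt{\mathcal E}\ge p/c-p-o(1)=(1-c)^2h-o(1).$$

*Case 2: otherwise.* Since $X\le p$, we have $\liminf_T\langle\tilde\sigma\rangle_T\ge(1-c)v$. By (13), (20) and induction on $t$,

$$(1-c)\varphi[\tilde\sigma]\le x+\varphi[B].$$

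Lemma 4 and (12) give $\|x\|_{\rm av}\ge(1-c)h-o(1)$. Therefore

$$\sqrt{\mathcal E}\ge\|x\|_{\rm av}-p\ge(1-c)^2h-o(1).$$

In both cases we obtain $\mathcal E^*\ge(1-c)^4h^2$. Lemma 4 gives the last inequality of (8), and the continuity of $H$ gives the limit. ∎

## Appendix E: Proof of Theorem 4

Put $r_-=\theta s/N$, $r_+=\max\{v,r_-\}$ and $b_{\rm ind}=(r_+-r_-)/(r_++r_-)$. Then (11) equals $b_{\rm ind}^2$.

**Upper bound.** Let $p_k=\max\{v,r_-/\lambda_k\}\in[v,s/N]$. UE $k$ subscribes to a uniformly random set of $s$ modules with probability $Np_k/s$, and to none otherwise. This policy is feasible, and $r_k=\lambda_kp_k\in[r_-,r_+]$.

Let $\nu$ be the probability vector proportional to $(\rho_kr_k)_k$, and let $\hat r=2r_-r_+/(r_-+r_+)$. Since $\nu_k/r_k$ is proportional to $\rho_k$,

$$\nabla F_\nu-\nabla F=\sum_k\nu_k\Big(1-\frac{\hat r}{r_k}\Big)(\nabla F_k-\nabla F).$$

Its norm is at most $b_{\rm ind}G$, because $|1-\hat r/r_k|\le b_{\rm ind}$. Gradient descent on $F_\nu$ thus converges to a point satisfying (18) with $b_{\rm ind}$ in place of $b$. Apply Lemma 3 with $M=r_-$ and $\chi=0$, followed by (16). As $\rho_{\max}\to0$, both floors are at most $b_{\rm ind}^2$.

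**Lower bound.** Take a two-class network with $p=1/2$ and the two-group losses. Under a feasible stationary independent policy, $\bar X_n=\mathbb EX_n^t$ and $\bar Y_n=\mathbb EY_n^t$ do not depend on $t$. By (2), $\bar X_n\ge v/2$ and $N^{-1}\sum_n\bar Y_n\le r_-/2$.

By independence, conditioning on the arrival of one UE raises the mean of $X+Y$ by at most $\rho_{\max}$. Jensen's inequality gives

$$\mathbb EU_n^t\ge\frac{\bar X_n}{\bar X_n+\bar Y_n+\rho_{\max}}\ge\frac{v}{v+2\bar Y_n+2\rho_{\max}}.$$

By convexity in $\bar Y_n$, we get $\langle U\rangle_T\ge v/(v+r_-+2\rho_{\max})$. Lemma 2 now gives $\sqrt{\mathcal R}=\sqrt{\mathcal E}\ge b_{\rm ind}-o(1)$ as $\rho_{\max}\to0$. ∎

## References

[1] J. Wang, Z. Zhao, Q. Wang, Z. Li, Y. Wang, and T. Q. S. Quek, "A federated fine-tuning paradigm of foundation models in heterogenous wireless networks," arXiv:2509.19306, 2025.

[2] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," arXiv:2012.05137, 2020.

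[3] S. Horváth, M. Sanjabi, L. Xiao, P. Richtárik, and M. Rabbat, "FedShuffle: Recipes for better use of local work in federated learning," arXiv:2204.13169, 2022.

[4] Y. Wang, W. Ji, J. Zhou, F. Xiao, and T.-H. Chang, "Robust federated learning in unreliable wireless networks: A client selection approach," arXiv:2502.17260, 2025.

[5] M. Ribero, H. Vikalo, and G. de Veciana, "Federated learning under intermittent client availability and time-varying communication constraints," arXiv:2205.06730, 2022.

[6] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[7] Z. Sun, Z. Zhang, Z. Xu, G. Joshi, P. Sharma, and E. Wei, "Debiasing federated learning with correlated client participation," in *Proc. ICLR*, 2025.

[8] G. Morishita, "Who trains matters: Federated learning under enrollment and participation selection biases," arXiv:2604.26604, 2026.

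[9] T. Huang et al., "An efficiency-boosting client selection scheme for federated learning with fairness guarantee," arXiv:2011.01783, 2020.

[10] N. Bhuyan, S. Moharir, and G. Joshi, "Multi-model federated learning with provable guarantees," arXiv:2207.04330, 2022.

[11] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020.

[14] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, 1978.

[15] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.
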